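\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\Real{\mathbb{R}}
\def\ca{{\cal A}}
\def\tr{^{\rm T}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remarktemp}{Remark}
\newenvironment{remark}{\begin{remarktemp}\upshape}{\end{remarktemp}}
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\triangleleft$\medskip}

\title{Robust Lipschitz Stabilization of Sector-Coupled Normal Forms
with Non-Hyperbolic Zero Dynamics:\\ a Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider single-input single-output normal forms whose smooth zero dynamics $\dot x=F(x)$ have a compact asymptotically stable set. The zero dynamics drive the output through an uncertain smooth function. The other couplings are sector bounded and may vary in time, and the high-frequency gain lies in a known positive interval. We prove that the set can be robustly stabilized by finite-dimensional {\em locally Lipschitz} output feedback if and only if it has {\em finite order}: it consists of equilibria and, for some $c>0$ and $N$, remains asymptotically stable under perturbations bounded by $c|F(x)|^N$. In that case semiglobal stabilization is achieved by a regulator with one gain and no model of the plant. Finite order also replaces local exponential stability in the Teel--Praly theorem on uniformly completely observable feedback. An asymptotically stable equilibrium of an analytic system has finite order if it admits an analytic weak Lyapunov function, but we give a polynomial example whose order is infinite.
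\end{abstract}

\section{Introduction}

High-gain output feedback stabilizes a minimum-phase system in normal form whose zero dynamics have an exponentially stable equilibrium, and it does so without a model: only bounds on the plant enter the design (see \cite{EK}, \cite{TP}, \cite{AK}). If the equilibrium is only asymptotically stable, the same feedback gives practical stability, and a small spurious attractor may survive at every finite gain \cite{BI02}. The general theory of Teel and Praly has the same gap. There a uniformly completely observable (UCO) state feedback is turned into an asymptotically stabilizing output feedback provided that it stabilizes locally exponentially \cite{TP}.

Two kinds of remedy are known. The first gives up the Lipschitz property of the regulator, as gain assignment \cite{JTP} and the continuous regulators of \cite{SICON} do. The second gives up the independence from a model. It includes full state observers \cite{TPSCL} and the work of Marconi, Praly and Isidori \cite{MPI}, which is our starting point. They showed that a locally Lipschitz stabilizer exists if the term through which the zero dynamics drive the output is {\em locally exponentially reproducible}. Their regulator cancels this term exactly. It is therefore built from the equations of the plant, and it is robust with respect to the finitely many parameters which those equations contain. Bin, Astolfi and Marconi \cite{BAM} later showed by a counterexample that, under persistent disturbances, smooth finite-dimensional regulators need not be able to achieve exact regulation robustly against unstructured $C^0$ perturbations.

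This leaves open the basic question about the stabilization problem. Which non-hyperbolic zero dynamics admit a regulator that is Lipschitz and is also robust to unstructured uncertainty, as high gain is in the hyperbolic case?

We answer this question for normal forms with sector-bounded, possibly time-varying couplings. The answer is a property of the zero dynamics $\dot x=F(x)$ alone, which we call {\em finite order}: the attractor consists of equilibria and tolerates perturbations of size $c|F(x)|^N$, for some $c>0$ and $N$. Sufficiency rests on a Lipschitz internal model which reproduces the output of {\em every} smooth system of a given dimension, up to an error $O(|F|^N)$. No reproducibility or observability hypothesis is needed. Necessity rests on a dimension count, which shows that no finite-dimensional Lipschitz regulator can robustly do better than a power of $|F|$.

Several ingredients have antecedents. Internal models in phase-variable form are due to \cite{BI04}. Annihilating a finite Taylor jet is the idea behind $k$th-order regulation for a known exosystem \cite{HR}, \cite{Huang}. Non-adaptive nonlinear internal models for uncertain oscillators appear in \cite{IMP}. The covering argument in the proof of necessity is of the kind used for prevalence theorems in \cite{SYC}.

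Section \ref{SecMain} sets the framework and states the characterization, and Section \ref{SecDig} comments on it. Section \ref{SecUCO} applies the design to UCO feedback. Section \ref{SecSuff} gives tests for finite order. Section \ref{SecEx} contains examples, among them a polynomial system of infinite order. The characterization is proved in the Appendices.

\medskip\noindent
{\bf Notation.} $|x|$ is the Euclidean norm, $|x|_\ca$ the distance from $\ca$, and $L_FQ$ the Lie derivative of $Q$ along $F$. Smooth means $C^\infty$, and $C^\infty(\Real^n)$ carries the topology of uniform convergence of each derivative on compact sets. The pair $(S_k,B_k)$ describes a chain of $k$ integrators: $S_k$ has ones on the superdiagonal and $B_k=(0,\dots,0,1)\tr$. A compact set $\ca$ is LAS for a differential equation or inclusion if it is Lyapunov stable and locally attractive, both with respect to all solutions. Its domain of attraction is ${\cal D}(\ca)$. The letter $C$ denotes positive constants which may change from line to line.

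\section{The framework and the main result}\label{SecMain}

We study systems of the form
\begin{equation}\label{plant}
\begin{array}{rcll}
\dot x&=&F(x)+\Delta_0 & \quad x\in\Real^n,\ n\ge1\\
\dot y_i&=&y_{i+1}+\Delta_i & \quad 1\le i<r\\
\dot y_r&=&b\,(u+Q(x))+\Delta_r & \quad y\in\Real^r,\ r\ge 1
\end{array}
\end{equation}
with control $u\in\Real$ and measured output $y_1$. The maps $F$ and $Q$ are smooth. The terms $b$ and $\Delta_i$ are arbitrary measurable functions of time which satisfy
\begin{equation}\label{sector}
0<b_0\le b\le b_1,\qquad |\Delta_0|\le L|y_1|,\qquad
|\Delta_i|\le L\,|(y_1,\dots,y_i)|\quad(1\le i\le r).
\end{equation}
The numbers $b_0,b_1$ are fixed. We regard (\ref{plant}), (\ref{sector}) as a differential inclusion and denote it by $\Sigma(F,Q,L)$.

\medskip\noindent
{\em Assumption.} A nonempty compact set $\ca\subset\Real^n$ is LAS for $\dot x=F(x)$. $\triangleleft$
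\medskip

A {\em regulator of dimension} $\nu\ge0$ is a system
\begin{equation}\label{reg}
\dot\eta=\varphi(\eta,y_1),\qquad u=\rho(\eta,y_1),\qquad\eta\in\Real^\nu,
\end{equation}
in which $\varphi$ and $\rho$ are locally Lipschitz.

\begin{definition}
A regulator {\em stabilizes} $\ca$ for $\Sigma(F,Q,L)$ if the closed loop has a compact LAS set ${\cal B}\subset\ca\times\{0\}\times\Real^\nu$ whose projection on the $x$-space is $\ca$. The set $\ca$ is {\em robustly stabilizable} if one regulator does so for some $L>0$ and for all $Q$ in some nonempty open subset of $C^\infty(\Real^n)$.
\end{definition}

This is a weak requirement. Stability is local, the uncertainty may be arbitrarily small, and $\cal B$ may depend on $Q$ and carry any internal motion of the regulator. The next definition gives the property which decides whether it can be met.

\begin{definition}
Let $N\ge1$ be an integer. The set $\ca$ has {\em order at most} $N$ if $F=0$ on $\ca$ and, for some $c>0$, $\ca$ is LAS for
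\begin{equation}\label{incl}
\dot x=F(x)+d,\qquad |d|\le c\,|F(x)|^N .
\end{equation}
It has {\em finite order} if this holds for some $N$.
\end{definition}

Order at most $N$ implies order at most $N+1$. To make the property quantitative, let ${\cal X}\subset{\cal D}(\ca)$ be compact. A {\em margin of order $N$ for} $\cal X$ is a triple $(V,K,c)$ as follows. The function $V$ is $C^1$ on an open set containing $\ca\cup{\cal X}$, vanishes on $\ca$ and is positive elsewhere. The set $K=\{V\le1+\max_{\cal X}V\}$ is compact, $c>0$, and for some class-$\cal K$ function $\alpha$
\begin{equation}\label{margin}
\nabla V(x)\cdot(F(x)+d)\le-\alpha(V(x))\qquad\forall\,x\in K,\ |d|\le c|F(x)|^N .
\end{equation}
If $\ca$ has order at most $N$, such a margin exists (Lemma \ref{LemMargin} in Appendix \ref{AppAux}).

The next two theorems are proved in Appendices \ref{AppSuff} and \ref{AppNec}.

\begin{theorem}\label{ThSuff}
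Let $n,r,N,b_0,b_1$ be given and let $m=2\binom{n+N}{n+1}$. There exist matrices $H,G,\Gamma,g$ and a globally Lipschitz, positively homogeneous function $\gamma:\Real^m\to\Real$, depending only on these five numbers, such that the regulator
\begin{equation}\label{univ}
\begin{array}{rcll}
\dot\zeta&=&\kappa\,(H\zeta+Gy_1)&\quad\zeta\in\Real^r\\
\dot\eta&=&\kappa\,(S_m\eta+B_m\gamma(\eta)+g\,\Gamma\zeta)&\quad\eta\in\Real^m\\
u&=&\kappa^r(\eta_1+\Gamma\zeta)
\end{array}
\end{equation}
has the following property. Suppose that $\ca$ has order at most $N$. For every smooth $Q$, every $L>0$ and all compact sets ${\cal X}\subset{\cal D}(\ca)$, ${\cal Y}\subset\Real^r$, ${\cal N}\subset\Real^{r+m}$, there is a $\kappa^\star$ such that, for all $\kappa\ge\kappa^\star$, (\ref{univ}) stabilizes $\ca$ for $\Sigma(F,Q,L)$ with a domain of attraction containing ${\cal X}\times{\cal Y}\times{\cal N}$.

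If $(V,K,c)$ is a margin of order $N$ for $\cal X$, then $\kappa^\star$ depends on the plant only through $c$, $L$, and upper bounds over $K$ for $|\nabla V|$ and for the derivatives of $F$ and $Q$ of orders $0,\dots,m$.
\end{theorem}

\begin{theorem}\label{ThNec}
Fix a smooth $Q$, a number $L>0$ and a regulator of dimension $\nu$. Let $\cal P$ be the space of polynomials on $\Real^n$ of degree at most $D=n+\nu$. Suppose that the set of $P\in{\cal P}$ for which the regulator stabilizes $\ca$ for $\Sigma(F,Q+P,L)$ is not Lebesgue null. Then $\ca$ has order at most $2D(D+1)+3$.
\end{theorem}

A strict $C^m$ bound on $K$ defines an open set of functions $Q$. Conversely, an open set which contains $Q$ contains $Q+P$ for all small $P\in\cal P$. The two theorems therefore give the announced characterization.

\begin{corollary}
The set $\ca$ is robustly stabilizable if and only if it has finite order.
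\end{corollary}

\begin{remark}\label{RemLocal}
The proof of Theorem \ref{ThSuff} confines the solutions to $x\in K$, $|y_1|\le\bar y$, where $\bar y$ depends neither on $L$ nor on $\kappa$. The bounds on the $\Delta_i$ are needed only there. In particular the theorem applies, without growth conditions, to every smooth system
\[
\dot x=f(x,y_1),\qquad y_1^{(r)}=q(x,y_1)+b(x,y_1)u,\qquad b_0\le b(x,y_1)\le b_1,
\]
whose zero dynamics have an attractor of finite order. One takes $F=f(\cdot,0)$ and $Q=q(\cdot,0)/b(\cdot,0)$. $\triangleleft$
\end{remark}

\section{A brief digression about the result}\label{SecDig}

To hold $y_1$ at zero, a regulator must generate the signal $-Q(x(t))$. High gain alone leaves an output proportional to this signal, which only exponentially stable zero dynamics are sure to tolerate. The regulator of \cite{MPI} generates the signal exactly, and needs a model to do so. Regulator (\ref{univ}) lies between the two. Up to a fast transient it guarantees
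\[
|y_1(t)|\le\theta\,|F(x(t))|^N,
\]
where $\theta$ can be made as small as desired by raising $\kappa$.

No model is needed for the following reason. Where the speed $|F|$ is small, $Q(x(t))$ satisfies a linear differential equation of order $m/2$, up to an error $O(|F|^N)$. The coefficients of this equation are unknown, but they are bounded. All solutions of all such equations satisfy one and the same nonlinear Lipschitz equation of order $m$, which is the one defined by $\gamma$. Thus neither the position of the equilibria, nor the values of $Q$ on them, nor the critical frequencies have to be known.

Theorem \ref{ThNec} says that this accuracy is, up to the value of the exponent, the best that a robust design can have. It also says that the dimension of any regulator, adaptive ones included, must tend to infinity with the order. We do not claim that our upper or lower bounds on the dimension are sharp.

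The scope of the result should be kept in mind. It concerns robust stabilization: with an exact model, \cite{MPI} also handles attractors which carry nontrivial motions, and these never have finite order. The proof that $F$ must vanish on $\ca$ uses only $\Delta_i=0$, so it also applies when $x$ includes an exosystem, in agreement with \cite{BAM}. The rest of the proof of necessity uses a time-varying $\Delta_0$ which acts on all components of $x$. We do not prove the converse for the smaller class of smooth time-invariant couplings. Section \ref{SecEx} shows, however, that the obstruction does occur with a fixed polynomial coupling.

\section{Application: output feedback from UCO state feedback}\label{SecUCO}

Consider a smooth system, not necessarily minimum-phase,
\begin{equation}\label{gen}
\dot z=A(z,u),\qquad y=h(z),\qquad z\in\Real^n,\quad u,y\in\Real .
\end{equation}
Following \cite{TP}, a smooth function $\bar u(z)$ is UCO if there are an integer $r\ge1$ and a $C^1$ function $\Psi:\Real^{2r}\to\Real$ such that, along all solutions with smooth input,
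\[
\bar u(z)=\Psi(y,\dots,y^{(r-1)},u,\dots,u^{(r-1)}).
\]
Put $F(z)=A(z,\bar u(z))$ and suppose that a compact set $\ca$ is LAS for $F$ and has order at most $N$. Increase $N$, if necessary, so that $m\ge r$. Take the data of Theorem \ref{ThSuff} for $b_0=b_1=1$. The function $\gamma$ there is a member $\gamma_\mu$ of a family constructed in Lemma \ref{LemIM}. Let $s^m+a_1s^{m-1}+\dots+a_m$ be a Hurwitz polynomial, let ${\rm sat}$ denote saturation at the level $u_{\max}$, and consider
\begin{equation}\label{ucoreg}
\begin{array}{rcl}
u&=&\xi_1,\qquad \dot\xi\ =\ S_r\xi+\kappa^rB_r(\eta_1+\Gamma\zeta)\\
\dot\zeta&=&\kappa\,\big(H\zeta+G[\xi_1-{\rm sat}\,\Psi(\chi_1,\dots,\chi_r,\xi)]\big)\\
\dot\eta&=&\kappa\,(S_m\eta+B_m\gamma_\mu(\eta)+g\,\Gamma\zeta)\\
\dot\chi&=&S_m\chi+B_m\gamma_{\kappa\mu}(\chi)+(\lambda a_1,\dots,\lambda^ma_m)\tr(y-\chi_1).
\end{array}
\end{equation}
This regulator is locally Lipschitz. Apart from the three gains $u_{\max},\kappa,\lambda$, it depends only on $\Psi$, $n$ and $N$.

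\begin{theorem}\label{ThUCO}
Let $\bar u$ be smooth and UCO, and let the compact set $\ca$ be LAS and of order at most $N$ for $F$. Fix a compact set ${\cal Z}\subset{\cal D}(\ca)$ and a compact set $\cal N$ of initial states of (\ref{ucoreg}). If $u_{\max}$, then $\kappa$, then $\lambda$ are taken large enough, the closed loop (\ref{gen}), (\ref{ucoreg}) has a LAS set which is the graph of a continuous function on $\ca$, and whose domain of attraction contains ${\cal Z}\times{\cal N}$.
\end{theorem}

Finite order thus takes the place of local exponential stability in \cite[Theorem 1.1]{TP}, and of the two reproducibility hypotheses in the UCO theorem of \cite{MPI}. As in those works, the proof has a backstepping step and an observer step. It uses the estimates of Appendix \ref{AppSuff}.

\subsection{Backstepping}

Let $(V,K,c)$ be a margin of order $N$ for $\cal Z$ and let $u_{\max}\ge\max_K|\bar u|$. Put $s_i=\xi_i-L_F^{i-1}\bar u(z)$ for $1\le i\le r$. Then $(z,s)$ obeys (\ref{plant}) with input $\dot\xi_r$ and with
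\[
b=1,\quad Q=-L_F^r\bar u,\quad \Delta_0=A(z,\bar u+s_1)-F(z),\quad
\Delta_i=-\nabla L_F^{i-1}\bar u\cdot\Delta_0 .
\]
This system is controlled by (\ref{univ}), fed with $s_1+\tilde y$, where $\tilde y=\bar u(z)-{\rm sat}\,\Psi$.

Let $U=|F(z)|^N$ and let $W\ge|s_1|$ be the error norm of Appendix \ref{AppLoop}. On ${\cal Z}\times{\cal N}$ we have $W(0)\le W_0$, with $W_0$ independent of $\kappa\ge1$. We work in the region
\[
\Omega=\{z\in K,\ W\le\bar W\},\qquad\bar W=W_0+\max_K|F|^N+1 .
\]
In $\Omega$ we have $|s_1|\le\bar W$, so (\ref{sector}) holds with an $L$ independent of $\kappa$. Hence the estimates (\ref{key}) hold, with $a$ and $C_0$ independent of $\kappa$. Put $\theta=\min\{1,c/L\}$ and fix $\kappa$ as in (\ref{kappa}). From now on constants may depend on $\kappa$, but not on $\lambda\ge1$.

\subsection{The extended observer}

For $i\le r$ the derivative $y^{(i)}$ is a smooth function of $(z,\xi)$, and it equals $L_F^ih(z)$ when $s=0$. So $y^{(i)}=L_F^ih(z)+O(W)$ in $\Omega$. Define $\bar\chi_i=y^{(i-1)}$ for $i\le r$ and $\bar\chi_i=L_F^{i-1}h(z)$ for $r<i\le m$. Since $N|DF|\le\kappa\mu$ on $K$, Lemma \ref{LemIM} gives
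\[
\dot{\bar\chi}=S_m\bar\chi+B_m\gamma_{\kappa\mu}(\bar\chi)+\delta,\qquad
\delta_i=0\ \ (i<r),\qquad|\delta|\le C(W+U).
\]
Let $\epsilon_i=\lambda^{r-i}(\bar\chi_i-\chi_i)$. Then $|\bar\chi-\chi|\le\lambda^{m-r}|\epsilon|$, and so
\[
\dot\epsilon=\lambda H'\epsilon+O(|\epsilon|+W+U)
\]
with $H'$ a fixed Hurwitz matrix. Hence a suitable quadratic norm $Z\ge|\epsilon|$ of $\epsilon$ satisfies
\[
\dot Z\le-a'\lambda Z+C(Z+W+U),\qquad Z(0)\le C\lambda^{r-1},
\]
for some $a'>0$. We have $\bar u(z)=\Psi(\bar\chi_1,\dots,\bar\chi_r,\xi)$, $|\bar\chi_i-\chi_i|\le Z$ for $i\le r$, and $|\tilde y|\le2u_{\max}$. It follows that $|\tilde y|\le C\min\{1,Z\}$ in $\Omega$. By (\ref{err}) and (\ref{key}), this also gives $\dot W+\dot U\ge-C(Z+W+U)$.

Apply Lemma \ref{LemComp} to the pair $(Z,W+U)$. For any $\theta'\in(0,1]$ and all large $\lambda$,
\begin{equation}\label{Zest}
Z\le\theta'(W+U)+e^{-a'\lambda t/2}Z(0).
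\end{equation}
With $\theta'$ small enough, the last term of the first inequality in (\ref{key}) therefore satisfies
\[
C_0\kappa|\tilde y|\le W+U+C\psi(t),\qquad\psi(t)=\min\{1,e^{-a'\lambda t/2}Z(0)\}.
\]
Lemma \ref{LemComp}, applied now to $(W,U)$, yields
\begin{equation}\label{West}
W\le\theta U+e^{-a\kappa t/2}W(0)+\psi_1(t),\qquad
\psi_1(t)=C\int_0^te^{-a\kappa(t-t')/2}\psi(t')\,dt' .
\end{equation}
Since $|\Delta_0|\le LW$ and $L\theta\le c$, (\ref{margin}) gives
\begin{equation}\label{Vest}
\dot V\le-\alpha(V)+L\max_K|\nabla V|\,\big(e^{-a\kappa t/2}W(0)+\psi_1(t)\big).
\end{equation}

Both $\sup\psi_1$ and $\int_0^\infty\psi_1$ are at most $C\int_0^\infty\psi\le C(1+\ln\lambda)/\lambda$. For large $\lambda$, (\ref{West}), (\ref{Vest}) and (\ref{kappa}) thus keep $W\le\bar W-1/2$ and $V\le\max_{\cal Z}V+3/4$. So the solution never leaves $\Omega$, and the estimates hold for all $t\ge0$. The forcing term in (\ref{Vest}) is integrable, hence $V\to0$. Then $U\to0$, and $W,Z\to0$ by (\ref{West}) and (\ref{Zest}). For fixed gains, the same three inequalities show that $V,W,Z$ stay small if they start small. The set $\{V=W=Z=0\}$ is the graph of a continuous function on $\ca$. This proves Theorem \ref{ThUCO}. $\triangleleft$

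\section{Sufficient conditions for finite order}\label{SecSuff}

In this section $\ca$ is a compact LAS set of equilibria of $F$, and $V$ is a $C^1$ function near $\ca$ which vanishes on $\ca$ and is positive elsewhere. Note that $|F(x)|\le C|x|_\ca$ near $\ca$.

\begin{proposition}\label{PropStrict}
Let $c_0>0$.
\begin{itemize}
\item[a)] If $L_FV\le-c_0|\nabla V||F|<0$ outside $\ca$, then $\ca$ has order one.
\item[b)] If $L_FV\le-c_0|x|_\ca^N$, then $\ca$ has order at most $N$.
\end{itemize}
\end{proposition}

\begin{proof}
In both cases, if $c$ is small, $\dot V\le\frac12L_FV$ near $\ca$ along the solutions of (\ref{incl}).
\end{proof}

Case a) covers exponentially stable equilibria. It also covers every asymptotically stable equilibrium of a scalar system or of a gradient system, however flat. Case b) covers the equilibria whose stability is proved by a Lyapunov function with a polynomial rate of decrease.

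For analytic systems no strict Lyapunov function is needed. Any proof of stability by LaSalle's principle with an analytic energy will do.

\begin{proposition}\label{PropLaSalle}
If $F$ and $V$ are real analytic and $L_FV\le0$, then $\ca$ has finite order.
\end{proposition}

\begin{proof}
Let $\phi_t$ be the flow of $F$. The function $V_1=V-V\circ\phi_1$ is analytic and nonnegative near $\ca$. If $V_1(x)=0$, the analytic function $t\mapsto V(\phi_t(x))$ is constant on $[0,1]$, hence on $[0,\infty)$. It tends to zero, so $x\in\ca$. By \L ojasiewicz's inequality \cite{BM}, the modulus of an analytic function is bounded below on a compact set by a multiple of a power of the distance from its zero set. Thus $V_1(x)\ge c_0|x|_\ca^\beta$ near $\ca$, for some $c_0,\beta>0$.

Take $N>\beta$ and $c=1$ in (\ref{incl}). By Gronwall's lemma, a solution which starts near $\ca$ satisfies $|x(t)|_\ca\le C|x(0)|_\ca$ on $[0,1]$, and $|x(1)-\phi_1(x(0))|\le C|x(0)|_\ca^N$. Close to $\ca$ we get
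\[
V(x(1))\le V(x(0))-\tfrac12c_0|x(0)|_\ca^\beta .
\]
Iterating this inequality shows that $\ca$ is LAS for (\ref{incl}).
\end{proof}

\section{Examples}\label{SecEx}

\subsection{Systems of finite order}

The example of \cite{MPI} is $\dot x=-x^3+w+y$, $\dot y=x+u$, where $w$ is an unknown constant in a compact interval. The function $V=(x-\sqrt[3]{w})^2$, with $c=1/2$ and $\alpha(V)=V^2/4$, gives a margin of order one whose constants are uniform in $w$. So one regulator (\ref{univ}), of dimension three, works for all $w$ on a prescribed compact set. It continues to work if $x$ in the second equation is replaced by any smooth function within a prescribed $C^2$ bound.

Let $J$ be the rotation by $\pi/2$ in the plane. For $F(x)=\omega Jx-|x|^2x$, the function $V=|x|^2$ gives a margin of order three which is uniform for bounded $\omega$. One regulator therefore handles these critical Hopf zero dynamics with an unknown frequency and an unknown $Q$, within prescribed bounds.

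\subsection{A polynomial system of infinite order}

With $x=(p,v)\in\Real^2\times\Real$, consider
\begin{equation}\label{ex}
\begin{array}{rcl}
\dot p&=&|p|^2Jp+|p|^2(v^2-|p|^2)\,p\\
\dot v&=&v\,(p_1-|p|^2-v^2)+y^2\\
\dot y&=&P(p,v)+u .
\end{array}
\end{equation}
As $p$ turns slowly, $v$ is first contracted and then expanded by a factor of about $e^{2/|p|}$. A tiny input which arrives between the two phases has a large effect. This is the familiar sensitivity of a slow passage through a bifurcation \cite{BER}. Other pathologies of polynomial sinks are described in \cite{Gas}.

\begin{proposition}\label{PropEx}
The origin is LAS for the zero dynamics of (\ref{ex}). Nevertheless, for every regulator of dimension $\nu$ and almost every polynomial $P$ of degree at most $\nu+3$, no bounded closed-loop solution with $p(0)\neq0$ and $v(0)\ge0$ satisfies $(p,v,y)\to0$. The origin does not have finite order.
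\end{proposition}

\begin{proof}
Write $p=R(\cos\vartheta,\sin\vartheta)$ and $I=\ln|v|-\sin\vartheta/R$. Then
\begin{equation}\label{polar}
\dot\vartheta=R^2,\qquad\frac{d}{dt}R^{-2}=2(R^2-v^2),
\end{equation}
and $\dot I=-(R^2+v^2)+R\sin\vartheta\,(v^2-R^2)+y^2/v$. So, for $0<R\le1/2$ and $v\ne0$,
\begin{equation}\label{Idot}
-\tfrac32(R^2+v^2)\le\dot I-y^2/v\le-\tfrac12(R^2+v^2).
\end{equation}

{\em Zero dynamics.} Let $y=0$. If $p=0$, then $\dot v=-v^3$. Otherwise let $R_0=R(0)<3/32$ and $|v(0)|\le1$. We claim that $R<2R_0$ for all times. If not, at the first time $t$ with $R(t)=2R_0$ we have $\dot R\ge0$, and so $|v(t)|\ge2R_0$. Then $I(0)\le1/R_0$ and $I(t)\ge-1/R_0$, and (\ref{Idot}) gives $\int_0^tv^2\le4/R_0$. By (\ref{polar}),
\[
\frac1{4R_0^2}\ge\frac1{R_0^2}-\frac8{R_0},
\]
which contradicts $R_0<3/32$. Since also $v\dot v\le v^2(R-v^2)$, the origin is stable.

Suppose that $\inf R>0$ along a solution which starts near the origin. Then $v\to0$ by (\ref{Idot}), and (\ref{polar}) gives $R\to0$, a contradiction. So $\inf R=0$. The claim, applied at later initial times, gives $R\to0$, and then $v\to0$.

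{\em Closed loop.} Let $P$ lie outside the null set of Lemma \ref{LemLower}, taken with $Q=0$ and $L=b_0=1$. Suppose that a solution as in the statement exists. Then $R>0$ and $v\ge0$ at all times, and $y^2\le|y|$ for large $t$. As $|F|\ge R^3$, Lemma \ref{LemLower} and the Cauchy--Schwarz inequality give $\int_{t-T}^ty^2\ge R(t-T)^{12k}/C$. Since $\dot v\ge-Cv+y^2$ and $|\dot R|\le CR$, we get
\begin{equation}\label{vlow}
v(t)\ge R(t)^{12k}/C\qquad\mbox{for all large }t .
\end{equation}
By (\ref{polar}), $\frac d{dt}R^{-4}\le4$, so $\vartheta\to\infty$. For large $j$, let $t_j$ and $t_j'$ be the times at which $\vartheta=2\pi j-\pi/2$ and $\vartheta=2\pi j+\pi/2$. As $R\to0$, we have $R(t_{j+1})<R(t_j)$ for infinitely many $j$. For these $j$, (\ref{polar}) shows that $\int v^2<\int R^2=2\pi$ over $[t_j,t_{j+1}]$. Then (\ref{Idot}) gives $I(t'_j)\ge I(t_j)-6\pi$, and hence
\[
\ln v(t_j')\ge\ln v(t_j)+1/R(t_j)-6\pi .
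\]
By (\ref{vlow}) the right-hand side tends to $+\infty$. This contradicts $v\to0$.

Finally, if the origin had finite order, Theorem \ref{ThSuff} and Remark \ref{RemLocal} would give one regulator which stabilizes (\ref{ex}) for all small $P$. We have just excluded this.
\end{proof}

For (\ref{ex}) the feedback $\bar u=-y-P(p,v)=u-\dot y-y$ is stabilizing and UCO, with the same $\Psi$ for every $P$. Apply Proposition \ref{PropEx} to the countably many regulators (\ref{ucoreg}) with a given $N$ and integer gains. For almost every $P$ of a suitable degree all of them fail. So the hypothesis on the order cannot be dropped from Theorem \ref{ThUCO}, even for polynomial systems.

\appendix

\section{Proof of Theorem \ref{ThSuff}}\label{AppSuff}

\subsection{The internal model}

\begin{lemma}\label{LemIM}
Let $M=\binom{n+N}{n+1}$, $m=2M$ and $\mu>0$. There is a positively homogeneous function $\gamma_\mu:\Real^m\to\Real$, with Lipschitz constant $\Lambda=(1+\mu)^m-1$, such that
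\begin{equation}\label{res}
\big|L_F^mQ(x)-\gamma_\mu\big(Q(x),L_FQ(x),\dots,L_F^{m-1}Q(x)\big)\big|\le C|F(x)|^N
\end{equation}
for all smooth $F,Q$ on $\Real^n$ and all $x$ with $N|DF(x)|\le\mu$. The constant $C$ depends only on $n,N,\mu$ and on a bound for the derivatives of $F$ and $Q$ of orders $0,\dots,m$ at $x$.
\end{lemma}

\begin{proof}
Call a real monic polynomial of degree $M$ {\em admissible} if its roots have modulus at most $\mu$. Let ${\cal J}\subset\Real^m\times\Real$ be the cone of all pairs
\[
(w,w_*)=\big((\sigma(0),\dots,\sigma^{(m-1)}(0)),\ \sigma^{(m)}(0)\big),
\]
where $\sigma$ is a real solution of $p(d/dt)\sigma=0$ for some admissible $p$.

Take two such solutions, with polynomials $p$ and $\tilde p$. Their difference is annihilated by $p\tilde p$. This polynomial is monic of degree $m$, and the moduli of its other coefficients add up to at most $\Lambda$. So any two points of $\cal J$ satisfy $|w_*-\tilde w_*|\le\Lambda|w-\tilde w|$. The McShane extension \cite{McS}
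\[
\gamma_\mu(\eta)=\inf_{(w,w_*)\in{\cal J}}\big\{w_*+\Lambda|\eta-w|\big\}
\]
is therefore finite, $\Lambda$-Lipschitz and positively homogeneous, and $\gamma_\mu(w)=w_*$ on $\cal J$.

Now fix $x$ and write $F(x)=\varepsilon v$ with $|v|=1$ and $\varepsilon=|F(x)|$. For $(\xi,s)\in\Real^n\times\Real$ put
\[
\hat F(\xi,s)=\big(F(x+\xi)-F(x)+sv,\ 0\big),\qquad\hat Q(\xi,s)=Q(x+\xi).
\]
On the invariant hyperplane $s=\varepsilon$ the field $\hat F$ is a translate of $F$. Hence $L_{\hat F}^j\hat Q(0,\varepsilon)=L_F^jQ(x)$ for all $j$.

Since $\hat F(0,0)=0$, the operator $L_{\hat F}$ preserves the space $\cal I$ of smooth functions whose derivatives of order less than $N$ vanish at the origin. It therefore acts on the quotient by $\cal I$, which has dimension $M$. This action is block triangular with respect to the degree, and its eigenvalues are sums of fewer than $N$ eigenvalues of $D\hat F(0,0)$. The latter are $0$ and the eigenvalues of $DF(x)$. So the characteristic polynomial $p$ of the action is admissible. By the Cayley--Hamilton theorem, $L_{\hat F}^jp(L_{\hat F})\hat Q\in{\cal I}$ for all $j\ge0$.

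For $j\le M$, the restriction of this function to $\xi=0$ is a polynomial in $s$ of degree at most $m$. It is divisible by $s^N$, and its coefficients are bounded in terms of the data in the statement. Setting $s=\varepsilon$ we get
\[
|L_F^j\,p(L_F)Q(x)|\le C\varepsilon^N,\qquad0\le j\le M .
\]
Let $\sigma$ solve $p(d/dt)\sigma=0$ with $\sigma^{(j)}(0)=L_F^jQ(x)$ for $j<M$. By induction, $|\sigma^{(j)}(0)-L_F^jQ(x)|\le C\varepsilon^N$ for all $j\le m$. The jet of $\sigma$ lies in $\cal J$ and $\gamma_\mu$ is Lipschitz, so (\ref{res}) follows.
\end{proof}

\subsection{The linear part}

\begin{lemma}\label{LemLin}
There exist $H,G,\Gamma,g$, a matrix $\Theta=\Theta\tr\ge I$ and a number $a>0$ with the following property. If the system
\[
\dot Y=S_rY+bB_r(E_1+\Gamma\zeta),\qquad\dot\zeta=H\zeta+GY_1,\qquad\dot E=S_mE+g\,\Gamma\zeta
\]
is written as $\dot e={\cal M}(b)e$, with $e=(Y,\zeta,E)\in\Real^{2r+m}$, then
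\[
\Theta{\cal M}(b)+{\cal M}(b)\tr\Theta\le-4a\Theta\qquad\forall\,b\in[b_0,b_1].
\]
\end{lemma}

\begin{proof}
First set $E=0$. Let $\Theta_0>0$ solve the Riccati equation
\[
S_r\tr\Theta_0+\Theta_0S_r-2b_0\Theta_0B_rB_r\tr\Theta_0=-I,
\]
and put $\Gamma=-B_r\tr\Theta_0$. Then $Y\tr\Theta_0Y$ is a strict Lyapunov function of $S_r+bB_r\Gamma$ for all $b\ge b_0$. Define $H$ and $G$ by
\[
\dot\zeta=S_r\zeta+(\lambda c_1,\dots,\lambda^rc_r)\tr(Y_1-\zeta_1),
\]
where the $c_i$ are the coefficients of a Hurwitz polynomial and $\lambda\ge1$. The variables $\epsilon_i=\lambda^{r-i}(Y_i-\zeta_i)$ satisfy $|Y-\zeta|\le|\epsilon|$ and $\dot\epsilon=\lambda H_1\epsilon+bB_r\Gamma\zeta$, with $H_1$ Hurwitz. For $\lambda$ large, the sum of $Y\tr\Theta_0Y$ and a quadratic Lyapunov function of $H_1$ decreases strictly for all $b\in[b_0,b_1]$. Fix such a $\lambda$.

Now restore $E$. With $X=(Y,\zeta)$, write $\dot X={\cal M}_0(b)X+b\bar BE_1$ and $\Gamma\zeta=\bar\Gamma X$. Let $\Pi$ solve ${\cal M}_0(b_0)\Pi+b_0\bar B=0$. The $r$th row of this equation says that $\bar\Gamma\Pi=-1$, and the other rows do not contain $b_0$. So the equation holds with any $b$ in place of $b_0$.

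Take $g_j=\sigma^ja_j$, where the $a_j$ are the coefficients of a Hurwitz polynomial and $\sigma>0$. Put $\tilde X=X-\Pi E_1$ and $\tilde E_j=\sigma^{1-j}E_j$. Then
\[
\dot{\tilde E}=\sigma\big(H_2\tilde E+(a_1,\dots,a_m)\tr\bar\Gamma\tilde X\big),\qquad
\dot{\tilde X}={\cal M}_0(b)\tilde X-\Pi\dot{\tilde E}_1,
\]
with $H_2$ Hurwitz. The sum of quadratic Lyapunov functions of ${\cal M}_0(b)$ and of $H_2$, suitably normalized, has derivative at most
\[
-|\tilde X|^2-\sigma|\tilde E|^2+C\sigma|\tilde X|(|\tilde X|+|\tilde E|).
\]
This is negative definite for small $\sigma$.
\end{proof}

\subsection{The closed loop}\label{AppLoop}

Take the matrices of Lemma \ref{LemLin}, and let $\gamma=\gamma_\mu$ with $\mu$ so small that $|\Theta|^{1/2}\Lambda\le a$. For use in Section \ref{SecUCO}, we let the regulator be fed with $y_1+\tilde y$. In Theorem \ref{ThSuff}, $\tilde y=0$.

Let $(V,K,c)$ be a margin of order $N$ for $\cal X$. Let $\kappa\ge1$ satisfy $\kappa\mu\ge N\max_K|DF|$, and define
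\[
\tau(x)=-\kappa^{-r}\big(Q,L_{F/\kappa}Q,\dots,L_{F/\kappa}^{m-1}Q\big)(x),\qquad
Y_i=\kappa^{1-i}y_i,\qquad E=\eta-\tau(x),
\]
\[
e=(Y,\zeta,E),\qquad W=(e\tr\Theta e)^{1/2},\qquad U=|F(x)|^N .
\]
The following estimates hold as long as $x\in K$, with constants independent of $\kappa$.

Apply Lemma \ref{LemIM} to $F/\kappa$ and $-Q$. As $\gamma$ is homogeneous and $D\tau$ is bounded,
\[
\frac d{dt}\tau(x)=\kappa\big(S_m\tau+B_m\gamma(\tau)\big)+O(U+|\Delta_0|).
\]
By (\ref{sector}), $|\Delta_0|\le LW$ and $\kappa^{1-i}|\Delta_i|\le LW$. Therefore
\begin{equation}\label{err}
\dot e=\kappa{\cal M}(b)e+\kappa\big(0,\ G\tilde y,\ B_m[\gamma(\tau+E)-\gamma(\tau)]\big)+O(W+U).
\end{equation}
Moreover $|\dot U|\le N|F|^{N-1}|DF|\,(|F|+LW)$. By Lemma \ref{LemLin} and the choice of $\mu$, there is a constant $C_0$ such that, almost everywhere,
\begin{equation}\label{key}
\dot W\le-a\kappa W+C_0(W+U)+C_0\kappa|\tilde y|,\qquad\dot U\ge-C_0(W+U).
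\end{equation}
On the prescribed set of initial states $W(0)\le W_0$, with $W_0$ independent of $\kappa$ and $L$. Put $\theta=\min\{1,c/L\}$ and require
\begin{equation}\label{kappa}
\kappa\ge\kappa^\star=\max\Big\{1,\ \frac{N\max_K|DF|}{\mu},\ \frac{4(C_0+1)}{a\theta},\
\frac{4LW_0\max_K|\nabla V|}{a}\Big\}.
\end{equation}

Now let $\tilde y=0$. Lemma \ref{LemComp} gives
\begin{equation}\label{W0}
|y_1|\le W\le\theta U+e^{-a\kappa t/2}W(0).
\end{equation}
Hence $|\Delta_0|\le c|F|^N+Le^{-a\kappa t/2}W(0)$, and (\ref{margin}) yields
\begin{equation}\label{V0}
\dot V\le-\alpha(V)+L\max_K|\nabla V|\,e^{-a\kappa t/2}W(0).
\end{equation}
By (\ref{kappa}) the last term has integral at most $1/2$. So $x$ never leaves $K$, and the solution exists for all $t\ge0$. Inequality (\ref{V0}) implies that $V\to0$. Since $F=0$ on $\ca$, we get $U\to0$, and $W\to0$ by (\ref{W0}). The same two inequalities show that $V$ and $W$ stay small if they start small. Thus
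\[
{\cal B}=\{x\in\ca,\ y=0,\ \zeta=0,\ \eta=\tau(x)\}
\]
is LAS, with the required domain of attraction. The dependence of $\kappa^\star$ on the plant can be read from (\ref{kappa}). In Remark \ref{RemLocal} one can take $\bar y=W_0+\max_K|F|^N+1$. $\triangleleft$

\section{Proof of Theorem \ref{ThNec}}\label{AppNec}

We use only solutions with $b=b_0$ and $\Delta_1=\dots=\Delta_r=0$, that is, solutions of
\begin{equation}\label{nec}
\dot x=F(x)+\Delta_0,\qquad y_1^{(r)}=b_0\big(\rho(\eta,y_1)+(Q+P)(x)\big),\qquad\dot\eta=\varphi(\eta,y_1),
\end{equation}
with $|\Delta_0|\le L|y_1|$. Put $k=D(D+1)+1$.

\subsection{A lower bound on the output}

\begin{lemma}\label{LemLower}
For all $P\in{\cal P}$ outside a Lebesgue null set, the following holds. Let $\Omega$ be a closed ball in the $(x,y,\eta)$-space. There are $c,T>0$ and a Lipschitz constant $\ell$ of $F$ on the projection of $\Omega$, with $e^{\ell T}\le3/2$, such that every solution of (\ref{nec}) which stays in $\Omega$ on $[t,t+T]$ satisfies
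\begin{equation}\label{lower}
\int_t^{t+T}|y_1|\ge c\,|F(x(t))|^{2k}.
\end{equation}
\end{lemma}

\begin{proof}
By taking countable unions, it is enough to treat one ball $\Omega$ and one ball ${\cal P}_0\subset{\cal P}$. We may take $t=0$. Modify $F,\varphi,\rho$ outside the projections of $\Omega$ so that they are bounded and globally Lipschitz. Let $\ell>0$ be a Lipschitz constant of $F$ and choose $T>0$ with $e^{\ell T}\le3/2$.

Let $\Omega'\subset\Real^D$ be the projection of $\Omega$ on the $(x,\eta)$-space. For $(x,\eta)\in\Omega'$, let $x^\circ(t)$ and $\eta^\circ(t)$ be the solutions of $\dot x^\circ=F(x^\circ)$ and $\dot\eta^\circ=\varphi(\eta^\circ,0)$ which start there. Choose smooth nonnegative functions $\omega_0,\dots,\omega_D$ of integral one, supported in disjoint closed subintervals of $(0,T)$. Define $\Phi=(\Phi_0,\dots,\Phi_D)$ by
\[
\Phi_j(x,\eta,P)=\int_0^T\omega_j(t)\big[\rho(\eta^\circ(t),0)+(Q+P)(x^\circ(t))\big]\,dt .
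\]
The map $\Phi$ is affine in $P$. It is Lipschitz in $(x,\eta)\in\Omega'$, uniformly for $P\in{\cal P}_0$.

Consider a solution of (\ref{nec}) in $\Omega$ and let $\bar y=\max_{[0,T]}|y_1|$. By Gronwall's lemma, $(x,\eta)$ stays within $C\bar y$ of the pair $(x^\circ,\eta^\circ)$ with the same initial state. Integration by parts gives $|\int\omega_jy_1^{(r)}|\le C\bar y$. Hence
\begin{equation}\label{Phiy}
|\Phi(x(0),\eta(0),P)|\le C\bar y .
\end{equation}

{\em Sensitivity of $\Phi$ to $P$.} Let $0<\varepsilon\le1$ and fix $(x,\eta)\in\Omega'$ with $|F(x)|\ge\varepsilon$. Consider the affine function
\[
s(x')=F(x)\cdot(x'-x)/|F(x)|^2 .
\]
Since $|F(x^\circ(t))-F(x)|\le(e^{\ell t}-1)|F(x)|$, the derivative of $s(x^\circ(t))$ lies in $[1/2,3/2]$ on $[0,T]$. Let $q$ be a polynomial in one variable of degree at most $D$. By the mean value theorem,
\[
\int_0^T\omega_j(t)\,q(s(x^\circ(t)))\,dt=q(s_j),\qquad 0\le j\le D,
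\]
for some nodes $s_j\in[0,3T/2]$, whose mutual distances are bounded below independently of $x$ and $q$. By Lagrange interpolation, the linear map which sends $q$ to these $D+1$ integrals is invertible, with a uniformly bounded inverse. The polynomial $q\circ s\in{\cal P}$ has norm at most $C\varepsilon^{-D}|q|$. So the linear part of $P\mapsto\Phi(x,\eta,P)$ has a right inverse of norm at most $C\varepsilon^{-D}$. It follows that, for all $\delta>0$,
\[
{\rm meas}\{P\in{\cal P}_0:\ |\Phi(x,\eta,P)|\le\delta\}\le C(\delta\varepsilon^{-D})^{D+1}.
\]

{\em Covering.} For $\delta\le1$, the set $\{(x,\eta)\in\Omega':|F(x)|\ge\varepsilon\}$ contains a $\delta$-net of at most $C\delta^{-D}$ points. If $|\Phi|\le\delta$ at some point of this set, then $|\Phi|\le C\delta$ at some point of the net. The $P\in{\cal P}_0$ for which this happens therefore form a set of measure at most
\[
C\delta^{-D}(\delta\varepsilon^{-D})^{D+1}=C\delta\varepsilon^{1-k}.
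\]
Take $\varepsilon=2^{-i}$ and $\delta=\beta\varepsilon^k$ with $0<\beta\le1$, and sum over $i\ge0$. The total measure is at most $C\beta$. Letting $\beta\to0$, we see that for almost every $P\in{\cal P}_0$ there is a $\beta>0$ such that, for all $i$, $|\Phi|>\beta2^{-ik}$ wherever $|F(x)|\ge2^{-i}$. As $F$ is bounded, (\ref{Phiy}) then gives $\bar y\ge|F(x(0))|^k/C$.

Finally, $y_1$ and $\dot y_1$ are bounded in $\Omega$. So $|y_1|\ge\bar y/2$ on an interval of length at least $\bar y/C$, and (\ref{lower}) follows.
\end{proof}

\subsection{Shadowing the perturbed zero dynamics}

By hypothesis, there is a $P$ for which Lemma \ref{LemLower} holds and the regulator stabilizes $\ca$. Let $\cal B$ be the corresponding LAS set. Apply the lemma to a ball $\Omega$ which contains all points within distance one of $\cal B$.

Being stable, $\cal B$ is forward invariant, so $y_1\equiv0$ along the solutions which start in it. Since $\cal B$ projects onto $\ca$, (\ref{lower}) shows that $F=0$ on $\ca$. In particular $|F(x)|\le\ell|x|_\ca$ when $|x|_\ca\le1$.

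Let $N=2k+1=2D(D+1)+3$, and let $\bar x$ be a solution of (\ref{incl}) with $c=1$ which starts near $\ca$. We shall use $\Delta_0$ to make the closed loop follow $\bar x$. Put $f(t)=|F(\bar x(t))|$. If $f(0)=0$, then $\bar x(0)\in\ca$ and $\bar x$ is constant. So assume that $f(0)>0$.

Let $x^*$ be a point of $\ca$ nearest to $\bar x(0)$, and let $(x^*,0,\eta^*)\in{\cal B}$. Start (\ref{nec}) at $(\bar x(0),0,\eta^*)$, with
\[
\Delta_0=-L|y_1|\,\frac{x-\bar x(t)}{\max\{|x-\bar x(t)|,\ f(t)^N\}} .
\]
This choice obeys (\ref{sector}). While $f>0$, it is locally Lipschitz in the state and continuous in $t$. The distance $E=|x-\bar x|$ satisfies, almost everywhere,
\begin{equation}\label{Edot}
\dot E\le\ell E+f^N-L|y_1|\min\{1,E/f^N\}.
\end{equation}

Let $\varrho>0$ be small; how small will depend only on $\ell,T,L,k$ and the constant $c$ in (\ref{lower}). By the stability of $\cal B$, if $|\bar x(0)|_\ca$ is small enough, the closed-loop solution stays in $\Omega$ and satisfies $|x|_\ca\le\varrho/2$. Put $f_j=f(jT)$ and $C_1=\frac32(1+T)9^N$. We claim that, for all $j\ge0$,
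\begin{equation}\label{ind}
f_j>0,\qquad E(jT)\le C_1f_j^N,\qquad|\bar x(jT)|_\ca\le2|x(jT)|_\ca\le\varrho .
\end{equation}

This is clear for $j=0$. Suppose that it holds for $j$, and consider the interval $[jT,(j+1)T]$. While $f\le1$ we have $|\dot{\bar x}|\le2f$. As $e^{2\ell T}<3$, it follows that on the whole interval
\begin{equation}\label{window}
|\bar x|_\ca\le3|\bar x(jT)|_\ca,\qquad f_j/3\le f\le3f_j .
\end{equation}
Also $f_j\le\ell\varrho$ is small, so $|F(x(jT))|\ge f_j-\ell C_1f_j^N\ge f_j/2$.

Suppose that $E>(3f_j)^N$ throughout the interval. Then the minimum in (\ref{Edot}) equals one, and (\ref{lower}) gives
\[
0\le E((j+1)T)\le\tfrac32(C_1+3^NT)f_j^N-Lc\,(f_j/2)^{2k}.
\]
Since $N>2k$, this is impossible for small $\varrho$. So $E\le(3f_j)^N$ at some time in the interval. Integrating (\ref{Edot}) from that time, without its last term, we obtain
\[
E((j+1)T)\le\tfrac32(1+T)(3f_j)^N\le C_1f_{j+1}^N .
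\]
At time $(j+1)T$ we therefore have $E\le C_1(\ell|\bar x|_\ca)^N\le\frac12|\bar x|_\ca$, and so $|\bar x|_\ca\le2|x|_\ca$. This proves (\ref{ind}).

By (\ref{ind}) and (\ref{window}), $|\bar x|_\ca\le3\varrho$ for all $t\ge0$. As $\varrho$ can be arbitrarily small, $\ca$ is stable for (\ref{incl}). Since $\cal B$ is attractive, $|x|_\ca\to0$, and the same inequalities give $|\bar x|_\ca\to0$. Thus $\ca$ has order at most $N$. $\triangleleft$

\section{Auxiliary results}\label{AppAux}

\begin{lemma}\label{LemMargin}
If $\ca$ has order at most $N$, then every compact set ${\cal X}\subset{\cal D}(\ca)$ has a margin of order $N$.
\end{lemma}

\begin{proof}
Let $\cal O$ be an open neighborhood of $\ca$ which is attracted to $\ca$ under (\ref{incl}), for some value of $c$. The flow of $F$ carries $\cal X$ into $\cal O$ at some fixed time. By Gronwall's lemma, the solutions of (\ref{incl}) do the same once $c$ has been reduced. So $\cal X$ lies in the domain of attraction $\cal G$ of $\ca$ for (\ref{incl}).

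We use the following converse theorem \cite{TP00}. Let a compact set be LAS for a locally Lipschitz differential inclusion with nonempty compact convex values. Then its domain of attraction is open and carries a smooth function $V\ge0$ which has compact sublevel sets, vanishes exactly on the set, and satisfies $\dot V\le-V$ for all admissible velocities. Applied to (\ref{incl}) on $\cal G$, this gives (\ref{margin}).
\end{proof}

\begin{lemma}\label{LemComp}
Let $W,U\ge0$ be absolutely continuous and let $\psi\ge0$ be locally integrable. Suppose that, almost everywhere,
\[
\dot W\le-\beta W+C(W+U)+\psi,\qquad\dot U\ge-C(W+U).
\]
If $0<\theta\le1$ and $\beta\ge4C/\theta$, then
\[
W(t)\le\theta U(t)+e^{-\beta t/2}W(0)+\int_0^te^{-\beta(t-t')/2}\psi(t')\,dt' .
\]
\end{lemma}

\begin{proof}
The derivative of $W-\theta U$ is at most
\[
-\beta W+2C(W+U)+\psi\le-\tfrac\beta2(W-\theta U)+\psi .
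\]
Integrating this inequality gives the claim.
\end{proof}

\end{document}
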